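# Maximal Disconnectedness of Efficient Spanning Trees, up to a Polynomial Factor, in Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott and Klamroth showed that the efficient solutions of the bicriteria spanning tree and shortest path problems need not be connected, and that every graph can be enlarged to a counterexample. We determine, up to a polynomial factor, how disconnected the efficient spanning trees can be on the given graph itself. Every connected graph with $m$ edges and $\tau$ spanning trees has two cost functions for which the efficient trees form at least $\tau/m^C$ components, where $C$ is an absolute constant. This also holds for exchanges of up to $k$ edges, with $C$ depending on $k$. We further show that a connected simple graph with at least 17 edges on cycles has a connected efficient set for all costs if and only if it has just one cycle. For paths in acyclic networks we obtain a similar count after appending at least logarithmically many diamonds; there the loss is polynomial in the size of the network and in the largest number of neighbours of a path.

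## 1 Introduction and General Results

We study bicriteria problems

$$\min\ (c^1x,\ c^2x)\qquad \text{s.t. } x\in X,$$

where $X\subseteq\{0,1\}^n$. A solution *dominates* another if it is no worse in both criteria and better in one. It is *efficient* if no solution dominates it, and *weakly efficient* if no solution is better in both criteria. Given an adjacency relation on $X$, the efficient solutions induce the *efficiency graph*. A neighbourhood search that visits only efficient solutions needs a starting point in each component of this graph.

In linear programming the efficient basic solutions are connected [9]. Ehrgott and Klamroth [4] showed that this fails for spanning trees and shortest paths. They asked whether other notions of adjacency restore connectedness, and which problems are always connected. The example they offered was the spanning tree problem on a graph with one cycle.

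The closest later work is that of Gorski, Klamroth and Ruzika [6]. They extend the negative results to weakly efficient solutions and to further problems, and obtain exponentially many components on specially built instances. On the positive side, the supported efficient bases of a matroid are connected [3], and so are all efficient bases if one of two criteria is binary [7]. See [1] for a recent account.

These counterexamples choose the graph together with the costs. Here the graph is prescribed. Our main result, Theorem 5, gives every connected graph $G$ with $m$ edges and $\tau(G)$ spanning trees two costs with at least $\tau(G)/m^{O(1)}$ components. No costs can give more than $\tau(G)$. For the complete graph $K_n$ the largest number of components is therefore $n^{n-O(1)}$. The bound is empty for graphs with few spanning trees, so we complement it by Theorem 4: among connected simple graphs with at least 17 edges on cycles, those with one cycle are the only ones whose efficient set is always connected.

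We use two published results. A *bond* is a minimal nonempty edge cut.

**Theorem 1 ([11])** *A block of a multigraph that has at least two edges, no cycle with more than $a$ edges and no bond with more than $b$ edges has at most $ab/2$ edges.*

**Theorem 2 ([10, Theorem 7])** *For $Y\subseteq\{0,1\}^n$ let $r(v)$ be the number of pairs $(y,y')\in Y^2$ with $y-y'=v$. Then $\sum_v r(v)^2\le |Y|^{\log_2 6}$.*

Several ideas below have earlier sources. The example in [4] is a series of independent choices, as are ours. Cost vectors on a line of slope $-1$ are a standard way to obtain many efficient solutions [8]. Random linear forms are used to isolate solutions in [13], and the second moment method for random subset sums goes back to [5]. All logarithms are to base 2.

## 2 Combinatorial Problems

### 2.1 The Shortest Path Problem

Let $G$ be a weakly connected acyclic digraph with terminals $s,t$. As in [4], two distinct directed $s$–$t$ paths are *adjacent* if they lie in spanning trees of the underlying graph that differ by one exchange. The efficiency graph is denoted by $\mathcal{EG}^{P(s,t)}(G)$.

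A *diamond* consists of two internally disjoint directed paths of length two with common ends. Let $G_r$ arise from $G$ by attaching a chain of $r$ diamonds at $t$, and let $t_r$ be the end of the chain. An $s$–$t_r$ path is an $s$–$t$ path together with a vector in $\{0,1\}^r$. An exchange takes place within one block. Hence adjacent paths of $G_r$ either differ in just one diamond, or agree on the chain and are adjacent in $G$.

### 2.2 The Spanning Tree Problem

Graphs may have loops and parallel edges unless they are called simple. Let $\mathcal T(G)\subseteq\{0,1\}^{E}$ be the set of spanning trees of $G$, or of maximal forests if $G$ is disconnected. Put $\tau(G)=|\mathcal T(G)|$.

**Definition 1** *The nodes of $\mathcal{EG}^T_k(G)$ are the efficient spanning trees of $G$. Distinct nodes $T,T'$ are joined if $|T\setminus T'|\le k$. We write $\mathcal{EG}^T(G)$ when $k=1$.*

The result that we strengthen is the following.

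**Theorem 3 ([4])** *Every connected graph is a subgraph of a graph $\tilde G$ that has costs for which $\mathcal{EG}^T(\tilde G)$ is disconnected. The analogous statement holds for shortest paths.*

To work inside a given graph we use faces. A *face* of $X$ is the set of minimizers in $X$ of an integer linear function. A face of a face is a face, and a product of faces is a face of the product. The *simplex* $S_d$ is the set of the $d$ unit vectors of $\mathbb R^d$. Every nonempty subset of $S_d$ is a face, and every function on $S_d$ is linear. We identify sets that differ only by complemented or constant coordinates.

The set $\mathcal T(G)$ is the product of the corresponding sets for the blocks of $G$. For $F\subseteq E$, the trees maximizing $|T\cap F|$ form a face $\mathcal T((V,F))\times\mathcal T(G/F)$. This gives the following faces.

1. A cycle $C$ gives $S_{|C|}\times\mathcal T(G/C)$.
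2. A bond $D$ gives $S_{|D|}\times\mathcal T(G-D)$. In particular, if $G$ is a block with at least two edges, the trees with a given leaf $v$ form a face $S_{\deg v}\times\mathcal T(G-v)$.
3. The trees meeting a class $R$ of parallel edges form a face $S_{|R|}\times\mathcal T(G/R)$.
4. If $G$ is a block with at least two edges and $P$ is a path whose inner nodes have degree 2, the trees missing an edge of $P$ form a face $S_{|P|}\times\mathcal T(G-E(P))$.

In such products $|T\setminus T'|$ is the sum of the contributions of the factors. Thus trees with $|T\setminus T'|\le k$ differ in at most $k$ factors.

**Definition 2** *Let $\psi$ and $h$ be affine functions with integer coefficients on a set $\Pi$. A point $x\in\Pi$ is* minimal *if no $x'\in\Pi$ has $\psi(x')=\psi(x)$ and $h(x')<h(x)$.*

**Lemma 1** *If $\Pi$ is a face of $X$, there are two integer cost vectors for which both the efficient and the weakly efficient solutions of $X$ are exactly the minimal points of $\Pi$. For spanning trees, and for paths in acyclic digraphs, the costs can be taken positive.*

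**Proof:**
Let $\Pi$ be the set of minimizers of $g$, and choose an integer $A>\max_\Pi h-\min_\Pi h$. Dropping constant terms, put

$$c^1=\Lambda g+A\psi+h,\qquad c^2=\Lambda g-A\psi+h.$$

For a large integer $\Lambda$, every point of $\Pi$ is better in both criteria than every point outside $\Pi$. Within $\Pi$, a point $x'$ is no worse than $x$ in both criteria if and only if $A|\psi(x')-\psi(x)|\le h(x)-h(x')$. So $x'$ dominates $x$ exactly when $\psi(x')=\psi(x)$ and $h(x')<h(x)$, and then it is better in both criteria.

To obtain positive costs for trees, add a large constant to every edge. For paths, number the nodes topologically and add a fixed large multiple of $j-i$ to each arc $(i,j)$. Either change shifts the costs of all solutions equally. □

### 2.3 Counterexamples on a Prescribed Graph

**Theorem 4** *Let $G$ be a connected simple graph. Suppose that at least 17 of its edges lie on cycles, or that it has no cycle of length 3 or 4. Then $\mathcal{EG}^T(G)$ is connected for all pairs of positive integer costs if and only if $G$ has at most one cycle.*

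The proof rests on three small examples. They resemble the sum-full sets of [12].

**Example 1** *Label the points of each simplex as in Table 1. For a point of the product, let $\psi$ be the sum of its labels and let $-h$ be the number of its nonzero labels.*

| Product | Labels | Representations of the nonzero labels |
|---|---|---|
| $S_3\times S_5$ | $\{0,\pm1\}$, $\{0,\pm2,\pm3\}$ | $1=-1+2$, $\ 2=-1+3$, $\ 3=1+2$, and their negatives |
| $S_2\times S_2\times S_5$ | $\{0,1\}$, $\{0,-2\}$, $\{0,-3,-2,3,4\}$ | $1=0-2+3$, $\ -2=1+0-3$, $\ -3=1-2-2$, $\ 3=1-2+4$, $\ 4=1+0+3$ |
| $S_3\times S_3\times S_3$ | $\{0,\pm1\}$, $\{0,2,3\}$, $\{0,-5,-6\}$ | $1=-1+2+0$, $\ -1=1+3-5$, $\ 2=-1+3+0$, $\ 3=1+2+0$, $\ -5=1+0-6$, $\ -6=-1+0-5$ |

Table 1: Three products with an isolated minimal point

*In each product the point with all labels zero is the only one with $\psi=0$, so it is minimal. Its neighbours have one nonzero label. The last column gives each of them a point with the same $\psi$ and at least two nonzero labels, so no neighbour is minimal. Every other value of $\psi$ is also attained by a minimal point. Hence the minimal points are not connected.*

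**Proof of Theorem 4:**
If $G$ has at most one cycle, any two of its spanning trees are adjacent. Now let $G$ have at least two cycles. Contracting the bridges keeps $G$ simple and changes neither its cycles nor $\mathcal T(G)$, so assume that there are none. By Lemma 1 it suffices to find a product from Table 1 as a face of $\mathcal T(G)$. Suppose that none occurs.

Let $C$ be a shortest cycle. It has no chord, so $G/C$ has no loops. Moreover $G/C$ has no bridges and at least one edge. Call a block of $G/C$ a *digon* if it consists of two parallel edges. Since $G$ is simple, these edges join a node outside $C$ to two different nodes of $C$. By Theorem 1, every other block has a cycle or bond with at least three edges, and so provides a face $S_3$.

If $|C|\ge5$, a digon gives a cycle of length at most $\lfloor|C|/2\rfloor+2<|C|$, and any other block gives $S_3\times S_5$. Hence $|C|\in\{3,4\}$, and by hypothesis $|E|\ge17$.

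By Theorem 1, a block with more than eight edges provides a face $S_5$. Each block of $G$ provides $S_3$. Three blocks of $G$ would give $S_3\times S_3\times S_3$. If $G$ had two blocks, one would have more than eight edges, giving $S_3\times S_5$. So $G$ is a single block.

Since $C$ provides $S_3$, every block of $G/C$ has at most eight edges, and at most one of them is not a digon. As $|E|\ge 17$, there are at least two digons. Their nodes $u,u'$ outside $C$ have degree 2 in $G$, since otherwise they would be cut nodes. The trees with leaves $u$ and $u'$ form a face $S_2\times S_2\times\mathcal T(G-u-u')$. The graph $G-u-u'$ is still a block, because the neighbours of $u$ and $u'$ lie on $C$. It has at least 13 edges and thus provides $S_5$, a contradiction. □

### 2.4 Generalization

To obtain almost $\tau(G)$ components we need a face that has many simplex factors and still contains an inverse polynomial fraction of all trees. The next lemma splits off one factor at a price polynomial in the size of that factor, regardless of the size of $G$. Its proof counts the leaves of a random spanning tree; for graphs of large minimum degree compare [2].

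**Lemma 2** *If $G$ has $m$ edges and $\tau(G)\ge2$, then $\mathcal T(G)$ has a face $\mathcal T(G')\times S_d$, where $G'$ is a minor of $G$, $2\le d\le m$ and $\tau(G')\ge\tau(G)/d^8$.*

**Proof:**
By the product decomposition we may assume that $G$ is a block with at least two edges. If $G$ is a cycle, then $\mathcal T(G)=S_m$ and we are done. Otherwise let $U\ne\emptyset$ be the set of nodes of degree at least 3. The edges split into *threads*, that is, paths with two distinct ends in $U$ and inner nodes of degree 2. A thread is *long* if it has at least two edges. It is *broken* in a spanning tree if the tree misses one of its edges. No spanning tree misses two edges of a thread.

Let $T$ be a uniformly random spanning tree. Consider the events that

- a given node of $U$ is a leaf of $T$,
- a given long thread is broken in $T$,
- $T$ meets a given class of at least two parallel edges.

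Each is a face $\mathcal T(G')\times S_d$ with $2\le d\le m$. Put $\varepsilon=1/40$. If one of them has probability at least $\varepsilon/d$, then $\tau(G')\ge\tau(G)/(40d^2)\ge\tau(G)/d^8$. Suppose that none has.

The unbroken threads form a forest on $U$. Taking expectations, the number $q$ of long threads satisfies $(1-\varepsilon)q\le|U|$. So the expected number of broken long threads is at most $2\varepsilon|U|$. A leaf outside $U$ is an end of the missing edge of such a thread. Hence the number $\lambda$ of leaves of $T$ satisfies $\mathbb E\lambda\le5\varepsilon|U|$.

Fix a set $E_v$ of three edges at each $v\in U$. Call $v$ *regular* in $T$ if

(i) $v$ has degree 2 in $T$, and its neighbours in $T$ have degree at most 2 in $T$, and

(ii) no edge of $E_v$ lies in a class of at least two parallel edges that meets $T$.

In a tree with $\lambda$ leaves, at most $\lambda$ nodes have degree 3 or more, and their degrees sum to at most $3\lambda$. So at most $5\lambda$ nodes violate (i). Each node violates (ii) with probability at most $3\varepsilon$. The expected number of regular nodes is therefore at least $(1-28\varepsilon)|U|$.

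For a regular node $v$ choose $e'=[v,z]\in E_v\setminus T$, and let $e=[v,u]$ be the first edge of the path from $v$ to $z$ in $T$. By (ii), $u\ne z$. By (i), $u$ is then a leaf of the spanning tree $T'=T-e+e'$. Each triple $(T',u,e)$ arises from at most three pairs $(T,v)$, since it determines $v$, and $e'\in E_v$.

We count these triples for a given $T'$. A leaf $u\in U$ allows at most $\deg_G u$ choices of $e$. If $u\notin U$, then $e$ is the missing edge of a broken long thread, and this thread determines $e$ and $u$. Consequently the expected number of regular nodes is at most

$$3\Big(\sum_{u\in U}\deg_G u\cdot\Pr[u\text{ is a leaf}]+2\varepsilon|U|\Big)\le9\varepsilon|U|.$$

Thus $1\le37\varepsilon$, a contradiction. □

We next show that a few simplex factors suffice to separate a large part of any 0/1 set. The points receive random residues modulo a prime $p$. A factor $O$ provides $K=O(\log M)$ independent attempts to dominate a point. With inverse polynomial probability all attempts fail for a given point, and even then one is likely to succeed for each of its neighbours. Two further factors $H$ and $W$ turn congruences modulo $p$ into domination.

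**Lemma 3** *For every integer $k\ge1$ there are constants $\alpha,\gamma>0$ with the following property. Let $M\ge2$ and $n\le M$, and let $X\subseteq\{0,1\}^n$ be nonempty and carry a graph $\Gamma$ of maximum degree at most $M$. Put*

$$\ell=4k+8,\qquad K=\lceil\alpha\log M\rceil,\qquad B=n+\ell+k.$$

*Let $H=S_2^\ell$, let $O=\prod_iS_{d_i}$ with $\sum_i(d_i-1)=K$, and let $W$ be a product of simplices with $|W|\ge\ell B$. Let $\Pi=X\times H\times O\times W$ carry a graph in which adjacent points have $X$-parts that are equal or adjacent in $\Gamma$, and differ in at most $k$ of the simplex factors. Then there are $\psi,h$ for which the minimal points of $\Pi$ induce at least $|X|/M^\gamma$ components.*

**Proof:**
Put $N=|X|$. There is always one component, so we may assume $N\ge M^\gamma$. The constants are chosen in Step 4.

*Step 1: The functions.* Identify $H$ with $\{0,1\}^\ell$. Fix a base point in each factor of $O$ and number the other points of all these factors $1,\dots,K$. Then $O$ becomes a subset of $\{0,1\}^K$ containing $0$ and the unit vectors $e_1,\dots,e_K$. Mixed radix notation gives a linear bijection $\nu:W\to\{0,\dots,|W|-1\}$. For $f\in H$ let $\sigma(f)$ be the sum of the first $\ell/2$ entries minus the sum of the others. We write $|f|$ and $|o|$ for numbers of ones.

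Let $Y=X\times H\times\{0\}\subseteq X\times H\times O$, and choose a prime $p$ with $16|Y|\le p\le32|Y|$. Let $\Phi$ be a linear form on $\mathbb Z^{n+\ell+K}$ with independent coefficients, uniform in $\{0,\dots,p-1\}$. Denote its last $K$ coefficients by $a_1,\dots,a_K$. Define

$$\psi(y,f,o,w)=\Phi(y,f,o)+p\,\big(B\sigma(f)+\nu(w)\big),\qquad h(y,f,o,w)=2|f|+(\ell+1)|o|.$$

Congruences, and images of sets under $\Phi$, are taken modulo $p$. Put $R=\Phi(Y)$ and $\rho=|R|/p\le1/16$.

Fix $y\in X$ and put $x=(y,\mathbf 1,0)\in Y$. Let $\mathcal A$ be the event $\Phi(x)\notin\Phi(Y\setminus\{x\})$. By the union bound, $\Pr[\mathcal A]\ge15/16$. Let $\mathcal E$ be the event that $\mathcal A$ holds and $a_j\notin\Phi(x)-R$ for all $j$. Since $\mathcal A$, $R$ and $\Phi(x)$ do not depend on the $a_j$,

$$\Pr[\mathcal E]=\mathbb E\big[1_{\mathcal A}(1-\rho)^K\big]\ge(15/16)^{K+1}.\tag{1}$$

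If $\mathcal E$ holds, all points of $\{x\}\times W$ are minimal. Indeed, they have $h=2\ell$. A point with smaller $h$ has either $o=0$ and $f\ne\mathbf 1$, or $o=e_j$ for some $j$. In both cases its value of $\psi$ is not congruent to $\Phi(x)$.

*Step 2: Dominating the neighbours.* Call $x'=(y',f',o')\in X\times H\times O$ *close* to $x$ if $x'\neq x$, the point $y'$ is equal or adjacent to $y$, $|f'|\ge\ell-k$ and $|o'|\le k$. Every neighbour of $\{x\}\times W$ outside this set has the form $(x',w)$ with $x'$ close to $x$. A *test* is a pair $(x',\eta)$ with $x'$ close to $x$ and $\eta\in\{1,-1\}$. The number of tests is at most

$$\theta=2(M+1)(\ell+1)^k(K+1)^k.$$

For each test choose $f''\in H$ as follows. Put ones in $k+2$ coordinates that have sign $\eta$ in $\sigma$. If $f'\ne\mathbf 1$, also put a one in some coordinate where $f'$ is zero, which may be among those already chosen. All other entries are zero. Then $|f''|\le k+3$ and $\eta\sigma(f'')\ge k+1$. Since $|\sigma(f')|\le k$,

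$$1\le\eta\big(\sigma(f'')-\sigma(f')\big)\le2k+3.\tag{2}$$

Put $Z=X\times\{f''\}\times\{0\}$. The test is *passed* if $\Phi(z)+a_j\equiv\Phi(x')$ for some $z=(y'',f'',0)\in Z$ and some $j$.

We claim that no point $(x',w)$ is minimal if both tests of $x'$ are passed. Use $\eta=1$ if $\nu(w)\ge|W|/2$, and $\eta=-1$ otherwise. Both $\Phi(x')$ and $\Phi(z)+a_j$ lie in $[0,pB)$, so $q=(\Phi(x')-\Phi(z)-a_j)/p$ is an integer with $|q|<B$. Put

$$\nu''=\nu(w)+q-B\big(\sigma(f'')-\sigma(f')\big).$$

By (2), $0<\eta(\nu(w)-\nu'')<(2k+4)B\le|W|/2$. Hence $\nu''=\nu(w'')$ for some $w''\in W$. The point $(y'',f'',e_j,w'')$ has the same $\psi$ as $(x',w)$. Its value of $h$ is at most $2(k+3)+\ell+1=6k+15$, whereas $h(x',w)\ge2(\ell-k)=6k+16$. This proves the claim.

*Step 3: Residues that hit $x'$ but miss $x$.* Fix a test. Put $b=x'-x$ and $Z'=\{z\in Z: z-b\notin Y\}$. We first show $|Z'|\ge N/2$. If $o'\ne0$, every $z-b$ has an entry $-1$. If $f'\ne\mathbf 1$, every $z-b$ has an entry $2$. In these cases $Z'=Z$. Otherwise $b$ is nonzero and supported on the $X$-coordinates, and $z\mapsto z-b$ maps $Z\setminus Z'$ injectively into $Z$. In a coordinate where $b$ is nonzero, all points of $Z\setminus Z'$ have one value and all their images have the other. So $|Z\setminus Z'|\le N/2$.

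Call the test *spread* if $|\Phi(Z')\setminus(R+\Phi(b))|\ge N/4$. We show that

$$\Pr[\text{the test is not spread}]\le192\cdot3^\ell N^{-2/5}.\tag{3}$$

Let $V_1$ count the ordered pairs of distinct $z,z'\in Z'$ with $\Phi(z-z')\equiv0$. Let $V_2$ count the pairs $(z,u)\in Z'\times Y$ with $\Phi(z-b-u)\equiv0$. The points $z\in Z'$ that are not the first entry of a counted pair have distinct residues outside $R+\Phi(b)$. So the test is spread if $V_1,V_2\le N/8$.

All vectors $z-z'$ and $z-b-u$ considered here are nonzero and have entries in $\{-2,\dots,2\}$. Each is therefore annihilated modulo $p$ with probability $1/p$, and $\mathbb EV_i\le N|Y|/p\le N/16$.

If two such vectors $v,v'$ are linearly independent over $\mathbb Q$, they have a nonzero $2\times2$ minor of absolute value at most $8<p$. The corresponding events are then independent. Otherwise $v'=\mu v$ with $\mu\in\{\pm\frac12,\pm1,\pm2\}$. For each $\mu$, the number of ordered pairs of terms of $V_2$ related in this way is at most

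$$\sum_v r(v+b)\,r(\mu v+b)\le\sum_v r(v)^2\le|Y|^{\log6},$$

by the Cauchy–Schwarz inequality and Theorem 2. The same holds for $V_1$ with $0$ in place of $b$. Thus $\operatorname{Var}V_i\le6|Y|^{\log6}/p$. As $p\ge16|Y|$ and $|Y|=2^\ell N$, Chebyshev's inequality gives

$$\Pr[V_i>N/8]\le96\,|Y|^{\log3}N^{-2}\le96\cdot3^\ell N^{-2/5}.$$

This proves (3).

*Step 4: Counting components.* For a fixed test let $J=\{j:o'_j=0\}$, so that $|J|\ge K-k$. Condition on all coefficients of $\Phi$ except the $a_j$ with $j\in J$. This determines $\mathcal A$, $R$, $\Phi(x)$, $\Phi(x')$, $\Phi(Z')$ and whether the test is spread.

If $\mathcal E$ holds and the test is not passed, each $a_j$ with $j\in J$ avoids

$$\big(\Phi(x)-R\big)\cup\big(\Phi(x')-\Phi(Z')\big).$$

The first set equals $\Phi(x')-(R+\Phi(b))$. For a spread test the union therefore has at least $|R|+N/4\ge(\rho+\delta)p$ elements, where $\delta=2^{-\ell-7}$. The $a_j$ are independent, and $1-\rho-\delta\le(1-\rho)e^{-\delta}$. Using (1) and $1-\rho\ge\frac12$, we get

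$$\Pr[\mathcal E,\ \text{spread, not passed}]\le\mathbb E\big[1_{\mathcal A}(1-\rho-\delta)^{K-k}\big]\le2^ke^{-\delta(K-k)}\Pr[\mathcal E].\tag{4}$$

Choose $\alpha$, depending only on $k$, so large that $K>k$ and $\theta\,2^ke^{-\delta(K-k)}\le\frac12$ for all $M\ge2$. This is possible because $\theta=O_k(MK^k)$. Now $\theta$ and $(16/15)^{K+1}$ are bounded by fixed powers of $M$. We can therefore choose $\gamma$, depending only on $k$, so that for all $M\ge2$ and $N\ge M^\gamma$ both $192\cdot3^\ell\,\theta N^{-2/5}$ and $M^{-\gamma}$ are at most $\frac14(15/16)^{K+1}$.

Call $y$ *successful* if $\mathcal E$ holds and all tests are passed. By (1), (3) and (4), this has probability at least $\frac14\Pr[\mathcal E]\ge M^{-\gamma}$. So for some $\Phi$ at least $N/M^\gamma$ points $y$ are successful. For each of them, all points of $\{(y,\mathbf 1,0)\}\times W$ are minimal by Step 1, and no neighbour outside this set is minimal by Step 2. These sets are disjoint, and each contains a component. □

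**Theorem 5** *For every integer $k\ge1$ there is a constant $C_k$ such that every connected graph $G$ with $m\ge1$ edges has two positive integer cost functions for which $\mathcal{EG}^T_k(G)$ has at least*

$$\tau(G)/m^{C_k}$$

*components. For these costs every weakly efficient tree is efficient.*

**Proof:**
The case $m=1$ is trivial, so let $m\ge2$. Put $M=(m+1)^{2k}$. This bounds the number of trees within $k$ exchanges of a given tree, in $G$ and in all its minors. Take $\ell$ and $K$ from Lemma 3.

Apply Lemma 2 repeatedly, each time to the minor produced by the previous application, in three phases.

1. Split off $\ell$ simplices.
2. Split off further simplices until the product of their sizes is at least $2^K$.
3. Split off further simplices until the product of their sizes is at least $\ell(m+\ell+k)$.

Every size lies between 2 and $m$. Hence the product $D$ of all sizes satisfies

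$$D\le m^\ell\cdot m2^K\cdot m\ell(m+\ell+k)\le m^{\beta},$$

where $\beta$ depends only on $k$. At every stage the remaining minor $G'$ has $\tau(G')\ge\tau(G)/m^{8\beta}$. If the process stops early because $\tau(G')=1$, then $\tau(G)\le m^{8\beta}$, and constant costs prove the claim for any $C_k\ge8\beta$.

Otherwise put $X=\mathcal T(G')$. Restrict each simplex of the first phase to two points, obtaining $H$. Since $d\le2^{d-1}$, the sizes in the second phase satisfy $\sum_i(d_i-1)\ge K$. Pass to a face $O$ for which equality holds. Let $W$ be the product from the third phase.

Then $\Pi=X\times H\times O\times W$ is a face of $\mathcal T(G)$. With adjacency given by at most $k$ exchanges, it satisfies the hypotheses of Lemma 3. Lemmas 3 and 1 give costs for which the efficient and weakly efficient trees coincide and form at least $\tau(G)/(m^{8\beta}M^\gamma)$ components. As $M\le m^{4k}$, we may take $C_k=8\beta+4k\gamma$. □

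The bound is best possible apart from the value of $C_k$. There are never more than $\tau(G)$ components, and a cycle, which has $m$ trees and always one component, shows that $C_k\ge1$ is necessary.

For paths, the appended diamonds supply the simplex factors.

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $G$ be a weakly connected acyclic digraph with $m\ge1$ arcs and $N\ge1$ directed $s$–$t$ paths, each adjacent to at most $\Delta$ others. If $r\ge C\log(m+\Delta+1)$, then $G_r$, which has $2^rN$ paths from $s$ to $t_r$, has two positive integer cost functions for which $\mathcal{EG}^{P(s,t_r)}(G_r)$ has at least*

$$2^rN/(m+\Delta+r)^C$$

*components.*

**Proof:**
Use Lemma 3 with $k=1$ and $M=m+\Delta+r$. The factors $H$, $O$ and $W$ can be formed from

$$r_0=12+K+\lceil\log(12(M+13))\rceil\le C_0\log M$$

diamonds, where $C_0$ is absolute. Since $\log M\le\log(m+\Delta+1)+\log r$, we have $r\ge r_0$ if $C$ is large enough. Let $X$ be the product of the set of $s$–$t$ paths with $\{0,1\}^{r-r_0}$. It has at most $M$ coordinates, and by Section 2.1 the adjacency hypotheses of Lemma 3 hold. Lemmas 3 and 1 give at least $2^{r-r_0}N/M^\gamma\ge2^rN/M^{C_0+\gamma}$ components. □

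In particular, the $2^r$ paths through a chain of $r$ diamonds can yield $2^r/r^{O(1)}$ components.

## 3 Conclusions and Future Research

For every fixed exchange size, the largest number of components that the efficient spanning trees of a graph can form equals the number of all its spanning trees, up to a polynomial factor. Restricting the graph to be planar, sparse or complete therefore helps neighbourhood search in the worst case essentially only by reducing the number of trees. The results extend to any number $Q\ge2$ of criteria by repeating one criterion.

Several questions remain open. The costs in Theorem 5 come from a probabilistic argument and may be exponentially large, and we have not tried to make $C_k$ small. We do not know whether 17 is the best threshold in Theorem 4; apart from bridges, only finitely many simple graphs are left undecided. For shortest paths we still enlarge the network. Finally, Lemma 3 applies to arbitrary 0/1 problems, but Lemma 2 is specific to graphs, and we do not know whether Theorem 5 holds for all matroids.
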